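# On the distance of balanced truncation from $\mathcal H_\infty$-optimal model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stable linear system of order $n$ is reduced to order $r\ge1$ by balanced truncation, without splitting a repeated Hankel singular value, the classical error bound guarantees an $\mathcal H_\infty$ error within a factor $2(n-r)$ of the optimal one. We determine the true worst-case factor for real single-input, single-output systems, up to absolute constants. It is $\min\{n-r,\sqrt{r(n-r)}\}$ for $r\ge 2$, and $n^{1/3}$ for $r=1$. The square-root upper bound holds for any number of inputs and outputs. It follows from a new inequality: the truncation error is at most a constant times $\sqrt r$ times the geometric mean of the optimal error and the sum of the truncated Hankel singular values, counted with multiplicity. A second bound needs only a sum of squares of optimal errors. Both bounds extend to singular perturbation approximation and to discrete time.

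## 1 Introduction

Balanced truncation [1, 2] produces stable reduced models whose $\mathcal H_\infty$ error is at most twice the sum of the truncated Hankel singular values [3, 4, 5]. It serves as a substitute for $\mathcal H_\infty$-optimal reduction, which is computationally hard [6]. How much is lost by this substitution? The optimal error $e_r$ at order $r$ is at least the Hankel singular value $\sigma_{r+1}$, so the loss is at most a factor $2(n-r)$. We know of no better general guarantee in the literature.

The classical bound cannot simply be lowered, because it is often exact. Equality holds for single-input, single-output (SISO) state-space symmetric systems [7]. Reiter, Damm, Embree and Gugercin [8] showed that it holds whenever the *sign parameters* $s_j$ of the truncated states agree; see also Opmeer and Reis [9]. The proof in [8] rests on the identity
$$G(0)-G_r(0)=2\sum_{j>r}s_j\sigma_j .\tag{1}$$
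Our starting point is that (1) is the first Taylor coefficient of a factorization of matrix functions. This factorization exists at every frequency, for any number of inputs and outputs.

We use it to prove three results. Throughout, $1\le r<n$ and $\sigma_r>\sigma_{r+1}$. The notation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$, independent of the system and of all dimensions.

1. Every stable system satisfies
$$\|G-G_r\|_\infty\lesssim\Big(r\,e_r\sum_{j>r}\sigma_j\Big)^{1/2}\qquad\text{and}\qquad \|G-G_r\|_\infty\lesssim r\,e_r+\Big(r\sum_{j>r}e_j^2\Big)^{1/2}.$$
In particular, the loss is $\lesssim\min\{n-r,\sqrt{r(n-r)}\}$.
2. For every $n>r\ge2$, real SISO systems attain this loss up to an absolute constant.
3. For real SISO systems and $r=1$, the worst-case loss has order $n^{1/3}$. The extremal examples are governed by $\sum_{j>1}s_j\sigma_j^3$, the next term after (1).

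These results concern growth rates. The constants from our proofs are large, and the extremal systems have widely separated time scales.

Earlier work addresses related questions. Mustafa and Davidson [10] give examples in which balanced approximation is optimal in the Hankel and $\mathcal L_2$ norms. Megretski [11] proves a suboptimality guarantee for a different reduction algorithm. Zhang and Li [12] study the effect of inexact Gramians. Among our tools, the state-space formula for all-pass functions is standard [5, 13]. Factoring in an auxiliary spectral parameter is borrowed from the dressing method for solitons [14]. The principle that many small loops act through the area they enclose is familiar from rough path theory [15].

Section 2 reviews balanced truncation and derives the factorization. Section 3 proves the error bounds, and Section 4 shows that they are sharp. Section 5 treats first-order truncation, and Section 6 concludes.

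## 2 Balanced truncation model reduction

Consider a system with transfer function
$$G(s)=C(sI-A)^{-1}B+D,$$
where the $n\times n$ matrix $A$ is Hurwitz. We identify a system with its transfer function and allow complex matrices unless the system is called real. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\|G\|_\infty=\sup_{\operatorname{Re}s>0}\|G(s)\|$.

The Gramians solve
$$AP+PA^*+BB^*=0,\qquad A^*Q+QA+C^*C=0 .$$
They factor as $P=\mathcal R\mathcal R^*$ and $Q=\mathcal O^*\mathcal O$, where $\mathcal Rf=\int_0^\infty e^{tA}Bf(t)\,dt$ and $(\mathcal O\xi)(t)=Ce^{tA}\xi$. The Hankel operator $\Gamma_G=\mathcal O\mathcal R$ acts between vector-valued spaces $L^2(0,\infty)$. Its rank is the minimal order of $G$, and $\|\Gamma_G\|\le\|G\|_\infty$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ are always listed with multiplicity.

A minimal realization is *balanced* if $P=Q=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Partition it after $r$ states, with $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. The balanced truncation is
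$$G_r(s)=C_1(sI-A_{11})^{-1}B_1+D.$$
The *optimal error* at order $j$ is
$$e_j=\inf\{\|G-H\|_\infty : H\text{ stable of order at most }j\},$$
where $H$ is required to be real if $G$ is real. The following facts are due to Pernebo and Silverman [3], Enns [4] and Glover [5].

**Theorem 2.1.** *Let $G$ be stable, minimal and balanced, with $\sigma_r>\sigma_{r+1}$. Then $A_{11}$ and $A_{22}$ are Hurwitz, $G_r$ is balanced with Gramian $\Sigma_1$, and*
$$\sigma_{r+1}\le e_r\le\|G-G_r\|_\infty\le 2\sum_{j>r}\sigma_j .\tag{2}$$

The last sum need only include each distinct value once. The complex case therefore follows from the real one by identifying $\mathbb C$ with $\mathbb R^2$.

We will determine the order of the *worst-case loss*
$$\rho(n,r)=\sup \frac{\|G-G_r\|_\infty}{e_r},$$
where the supremum is over real, stable, minimal SISO systems of order $n$ with $\sigma_r>\sigma_{r+1}$. By (2), $1\le\rho(n,r)\le2(n-r)$.

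### 2.1 A unitary function attached to a system

For a matrix or operator $M$, put
$$\widehat M=\begin{bmatrix}0&M\\-M^*&0\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},$$
where the block sizes of $J$ are determined by context. Given any stable realization, define
$$\mathbf A=\operatorname{diag}(A,-A^*),\qquad \mathbf C=\operatorname{diag}(C,B^*),\qquad Y(z)=\begin{bmatrix}Q&z^{-1}I\\z^{-1}I&-P\end{bmatrix},$$
$$Z(z)=Y(z)^{-1}=\begin{bmatrix}z^2P(I+z^2QP)^{-1}&z(I+z^2PQ)^{-1}\\ z(I+z^2QP)^{-1}&-z^2Q(I+z^2PQ)^{-1}\end{bmatrix}.\tag{3}$$
The finite poles of $Z$ lie among the points $\pm\mathrm i/\sigma_j$. If the realization is minimal, $Z$ is analytic at infinity. The Lyapunov equations give
$$\mathbf A^*Y+Y\mathbf A+\mathbf C^*\mathbf C=0,\qquad Z\mathbf A^*+\mathbf AZ+Z\mathbf C^*\mathbf CZ=0.\tag{4}$$

Our main object is the rational matrix function
$$U_G(z)=I+\mathbf C\mathbf A^{-1}Z(z)\mathbf C^* .$$
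By (3),
$$U_G(z)=I-z\,\widehat{(G(0)-D)}+z^2\operatorname{diag}\big(CA^{-1}PC^*,\,B^*A^{-*}QB\big)+O(z^3).\tag{5}$$

For $x,y\ge0$, define
$$V(x)=I-\mathbf C(xJ-\mathbf A)^{-1}Z\mathbf C^*,\qquad W(y)=I-\mathbf CZ(yJ-\mathbf A^*)^{-1}\mathbf C^* .$$
Thus $V(0)=U_G(z)$ and $V(\infty)=W(\infty)=I$. For $x>0$, let $\iota_x$ map a vector $v$ to the function $e^{-xt}v$. For a $2\times2$ block operator $X$, write
$$\langle X\rangle_{x,y}=x\,\iota_x^*X\iota_y+y\,J\iota_x^*X\iota_yJ .$$

**Lemma 2.2.** *Let $F_G(z)=z\widehat\Gamma_G(I-z\widehat\Gamma_G)^{-1}$. For $z\ne\pm\mathrm i/\sigma_j$ and $x,y>0$,*
$$V(x)W(y)=I+\langle F_G(z)\rangle_{x,y},\qquad \langle\widehat\Gamma_G\rangle_{x,y}=\widehat{G(y)}-\widehat{G(x)} .\tag{6}$$
*Moreover,*
$$U_G(z)^{-1}=I+\mathbf CZ\mathbf A^{-*}\mathbf C^*=U_G(\bar z)^* .\tag{7}$$

*Proof.* Multiplying out and using (4) gives
$$V(x)W(y)=I-\mathbf C(xJ-\mathbf A)^{-1}(xJZ+yZJ)(yJ-\mathbf A^*)^{-1}\mathbf C^* .$$
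Taking $x=y=0$ and using $Z(\bar z)^*=Z(z)$ proves (7).

Let $\mathbf O=\operatorname{diag}(\mathcal O,\mathcal R^*)$. Then $\mathbf C(xJ-\mathbf A)^{-1}=J\iota_x^*\mathbf O$. Substituting $P=\mathcal R\mathcal R^*$ and $Q=\mathcal O^*\mathcal O$ into (3), with $\Gamma=\Gamma_G$, gives
$$\mathbf OZ\mathbf O^*=\begin{bmatrix}z^2\Gamma\Gamma^*(I+z^2\Gamma\Gamma^*)^{-1}&z\Gamma(I+z^2\Gamma^*\Gamma)^{-1}\\ z\Gamma^*(I+z^2\Gamma\Gamma^*)^{-1}&-z^2\Gamma^*\Gamma(I+z^2\Gamma^*\Gamma)^{-1}\end{bmatrix}=-F_G(z)J .$$
This proves the first identity in (6). The second follows from
$$(x-y)\,\iota_x^*\Gamma\iota_y=(x-y)\,C(xI-A)^{-1}(yI-A)^{-1}B=G(y)-G(x).\qquad\square$$

By (7), $U_G(z)$ is unitary for real $z$. Letting $x\to0$ and $y\to\infty$ in (6) shows that $U_G$ depends only on $\Gamma_G$, and that $U_{hG}(z)=U_G(hz)$ for $h>0$.

### 2.2 Balanced truncation as a factorization

**Theorem 2.3.** *Under the hypotheses of Theorem 2.1, the function $T=U_GU_{G_r}^{-1}$ and its inverse are analytic in $|z|<1/\sigma_{r+1}$. Moreover, $T$ is unitary for real $z$, and with $E=G-G_r$,*
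$$T(z)=I-z\,\widehat{E(0)}+O(z^2).\tag{8}$$

*Proof.* Mark the matrices belonging to $G_r$ with the subscript $r$. Let $\Pi:\mathbb C^{2r}\to\mathbb C^{2n}$ embed the retained coordinates in both blocks. Then $\mathbf C_r=\mathbf C\Pi$ and $\mathbf A_r=\Pi^*\mathbf A\Pi$. Since $P=Q=\Sigma$, we have
$$Z=\Pi Z_r\Pi^*+Z_{\rm tail},\qquad Z\Pi=\Pi Z_r,$$
where $Z_{\rm tail}$ has poles only at $\pm\mathrm i/\sigma_j$ with $j>r$.

By (4), $Z\mathbf C^*\mathbf C_rZ_r=-(Z\mathbf A^*+\mathbf AZ)\Pi$. Multiplying $U_G$ by formula (7) for $U_{G_r}^{-1}$ therefore gives
$$T=I+\mathbf C\mathbf A^{-1}Z\mathbf B,\qquad \mathbf B=\mathbf C^*-\mathbf A^*\Pi\mathbf A_r^{-*}\mathbf C_r^* .$$
The matrix $\mathbf B$ does not depend on $z$, and $\Pi^*\mathbf B=0$. Hence $Z\mathbf B=Z_{\rm tail}\mathbf B$, and $T$ is analytic in the stated disk. By (7), $T(z)^{-1}=T(\bar z)^*$. Finally, (8) follows from (5). $\square$

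**Remark 2.4.** A real minimal stable SISO system has a balanced realization $(A,b,c,d)$ with $A=SA^\top S$ and $b=Sc^\top$, where $S=\operatorname{diag}(s_j)$ contains the sign parameters $s_j=\pm1$ [16, 8]. Its cross Gramian is $\mathcal R\mathcal O=\Lambda=\operatorname{diag}(\lambda_j)$, with $\lambda_j=s_j\sigma_j$, and
$$A\Lambda+\Lambda A+bc=0 .\tag{9}$$
For real $z$, the matrix $U=U_G(z)$ is then a plane rotation. By (9) and the matrix determinant lemma,
$$U_{11}-\mathrm iU_{12}=1-\mathrm iz\,cA^{-1}(I-\mathrm iz\Lambda)^{-1}b=\prod_j\frac{1+\mathrm iz\lambda_j}{1-\mathrm iz\lambda_j}.$$
So $T(z)$ is the rotation by $2\sum_{j>r}\arctan(s_j\sigma_jz)$, and (8) reduces to (1).

## 3 Error bound results

**Theorem 3.1.** *Let $G$ be a stable, minimal system of order $n$, real or complex, with any number of inputs and outputs. Let $1\le r<n$ and $\sigma_r>\sigma_{r+1}$. Then*
$$\|G-G_r\|_\infty\lesssim\Big(r\,e_r\sum_{j>r}\sigma_j\Big)^{1/2},\tag{10}$$
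$$\|G-G_r\|_\infty\lesssim r\,e_r+\Big(r\sum_{j>r}e_j^2\Big)^{1/2}.\tag{11}$$

Since $\sum_{j>r}\sigma_j\le(n-r)e_r$, the bounds (2) and (10) give the following.

**Corollary 3.2.** *Under the same hypotheses,*
$$\|G-G_r\|_\infty\lesssim\min\big\{n-r,\sqrt{r(n-r)}\big\}\;e_r .$$

Inequality (10) can also be written as
$$\frac{\|G-G_r\|_\infty}{e_r}\lesssim r\cdot\frac{2\sum_{j>r}\sigma_j}{\|G-G_r\|_\infty}.$$
So the loss can greatly exceed $r$ only when the upper bound in (2) is loose. When that bound is attained, as under the sign condition of [8], the loss is $O(r)$ regardless of $n$.

To prove the theorem, we bound the growth of $T$ off the real axis and convert this into a bound on $T'(0)$.

### 3.1 A growth estimate

By (6), $U_G$ is a product of small steps whose first-order parts are increments of the transfer function along the positive real axis. The next lemma makes these increments telescope.

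**Lemma 3.3.** *Let $G,\Delta_1,\dots,\Delta_N$ be stable systems of the same size, where $N=0$ is allowed. Put*
$$\Delta=\sum_{\ell}\Delta_\ell,\qquad \delta_\ell=\sum_{k\ge\ell}\|\Delta_k\|_\infty,\qquad M=\sum_\ell\delta_\ell\|\Gamma_{\Delta_\ell}\|_1 .$$
*If $|z|\delta_1\le\frac12$ and $z\neq\pm\mathrm i/\sigma_j$ for all $j$, then*
$$\log\|U_G(z)\|\lesssim1+\|F_G(z)-z\widehat\Gamma_\Delta\|_1+|z|^2M .$$

*Proof.* **Sampling.** For $j\in\mathbb Z$, let $x_j=4^j$ and $\kappa_j=\sqrt{2x_j}\,\iota_{x_j}$. The $\kappa_j$ are isometries, and $\|\kappa_i^*\kappa_j\|\le2^{1-|i-j|}$. The Schur test gives $\sum_j\|\kappa_j^*f\|^2\le5\|f\|^2$.

For a finite-rank operator $X$, put $w_j(X)=\operatorname{tr}\kappa_j^*(|X|+|X^*|)\kappa_j$. The polar decomposition gives $\|\kappa_i^*X\kappa_j\|^2\le w_i(X)w_j(X)$. Hence
$$\sum_jw_j(X)\le10\|X\|_1,\qquad \|\langle X\rangle_{x_i,x_j}\|\le2^{|i-j|-1}\big(w_i(X)+w_j(X)\big).\tag{12}$$

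Set $\Phi_j^\ell=z\widehat{\Delta_\ell(x_j)}$ and $\Phi_j=\sum_\ell\Phi^\ell_j$. By (6) and (12),
$$\sum_j\|\Phi^\ell_{j+1}-\Phi^\ell_j\|\le40\,|z|\,\|\Gamma_{\Delta_\ell}\|_1 .\tag{13}$$
Let $\Xi=F_G(z)-z\widehat\Gamma_\Delta$, $w_j=w_j(\Xi)$, $V_j=V(x_j)$ and $W_j=W(x_j)$. Again by (6),
$$V_iW_j=I+\Phi_j-\Phi_i+\langle\Xi\rangle_{x_i,x_j}.\tag{14}$$

**Removing the first-order term.** Let $g_j=(I+\Phi_j^1)\cdots(I+\Phi_j^N)$. Since $|z|\delta_1\le\frac12$, the matrices $g_j$, $g_j^{-1}$ and all partial products of $g_j$ have norm at most $2$. A partial product involving only superscripts $\ge\ell$ differs from $I$ by at most $2|z|\delta_\ell$. Compare the ordered products
$$g_j-g_i=\sum_\ell\Big[\prod_{k<\ell}(I+\Phi_i^k)\Big](\Phi_j^\ell-\Phi_i^\ell)\prod_{k>\ell}(I+\Phi_j^k),$$
$$g_i(\Phi_j-\Phi_i)=\sum_\ell\Big[\prod_{k<\ell}(I+\Phi_i^k)\Big]\Big[\prod_{k\ge\ell}(I+\Phi_i^k)\Big](\Phi_j^\ell-\Phi_i^\ell).$$
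Subtracting them gives
$$\|g_i(I+\Phi_j-\Phi_i)-g_j\|\le a_{ij}:=8|z|\sum_\ell\delta_\ell\|\Phi_j^\ell-\Phi_i^\ell\| .\tag{15}$$

**Multiplying the steps.** Call $j$ *good* if $w_j\le\frac12$. By (12), at most $20\|\Xi\|_1$ indices are not good. For good $j$, (12) and (14) show that $V_jW_j$ is invertible, with $\|(V_jW_j)^{-1}-I\|\le2w_j$.

For consecutive good indices $i<j$, write
$$(g_iV_i)(g_jV_j)^{-1}=\big[g_iV_iW_jg_j^{-1}\big]\big[g_j(V_jW_j)^{-1}g_j^{-1}\big].$$
By (12), (14) and (15), the norm of this matrix is at most
$$2^{\,j-i-1}(1+2a_{ij}+4w_i+4w_j)(1+8w_j).$$
Take logarithms and sum over all consecutive good pairs. The numbers $j-i-1$ sum to the number of indices that are not good. The $w_j$ sum to at most $10\|\Xi\|_1$. By (13), the $a_{ij}$ sum to at most $320|z|^2M$.

The claim follows because $V_j\to U_G(z)$ as $j\to-\infty$, $V_j\to I$ as $j\to+\infty$, and $\|g_j^{\pm1}\|\le2$. $\square$

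### 3.2 Proof of the error bounds

**Proposition 3.4.** *Let $G$ be as in Theorem 3.1. Suppose $G=H+\Delta_1+\dots+\Delta_N$, where all terms are stable and $H$ has order at most $r$. With the notation of Lemma 3.3, every $0<R\le1/(2\delta_1)$ satisfies*
$$\|G-G_r\|_\infty\lesssim r/R+RM .$$

*Proof.* Replacing $s$ by $s+\mathrm i\omega$ in every system preserves Gramians, orders and the norms involved, and commutes with balanced truncation. It therefore suffices to bound $\|E(0)\|$.

Split the singular value decomposition after $r$ terms, $\Gamma_G=\Gamma_{\rm top}+\Gamma_{\rm tail}$. Correspondingly, $F_G=F_{\rm top}+F_{\rm tail}$. The skew-adjoint operator $\widehat\Gamma_G$ has nonzero eigenvalues $\pm\mathrm i\sigma_j$, so
$$\|F_{\rm top}(z)\|_1=\|F_{G_r}(z)\|_1=\varphi(z):=\sum_{j\le r}\sum_\pm\frac{|z|}{|z\pm\mathrm i/\sigma_j|}.$$
Since $\Gamma_H$ has rank at most $r$, the Eckart–Young theorem gives $\sigma_{r+1}\le\delta_1$ and
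$$\sum_{j>r}\sigma_j^2\le\operatorname{tr}\Gamma_\Delta^*\Gamma_\Delta\le2\sum_{\ell\le k}\|\Gamma_{\Delta_\ell}\|_1\|\Gamma_{\Delta_k}\|\le2M .$$
For $|z|\le R$, it follows that $\|F_{\rm tail}(z)-z\widehat\Gamma_{\rm tail}\|_1\le8|z|^2M$.

The operator $\Gamma_{\rm tail}-\Gamma_\Delta=\Gamma_H-\Gamma_{\rm top}$ has rank at most $2r$ and norm at most $2\delta_1$. Hence
$$\|\Gamma_{\rm tail}-\Gamma_\Delta\|_1\le4r\delta_1 .\tag{16}$$
Together these estimates give $\|F_G(z)-z\widehat\Gamma_\Delta\|_1\le\varphi(z)+8|z|^2M+4r$.

Apply Lemma 3.3 to $G$ at $z$, and with $N=0$ to $G_r$ at $\bar z$. Using (7), we obtain
$$u(z):=\log\|T(z)\|\lesssim\varphi(z)+r+R^2M\tag{17}$$
at all but finitely many points of the disk $|z|\le R$.

By Theorem 2.3, $u$ is continuous and subharmonic near this disk, and vanishes on the real axis. The Hermitian matrix $-\mathrm i\widehat{E(0)}$ has largest eigenvalue $\|E(0)\|$, so (8) gives $u(\mathrm iy)=y\|E(0)\|+O(y^2)$ as $y\downarrow0$.

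Fix $0<\tau\le R$. On the upper half of the disk $|z|\le\tau$, the function $u$ is at most the Poisson integral of the odd extension of its values on the upper semicircle. Comparing normal derivatives at the origin yields
$$\tau\,\|E(0)\|\le\frac2\pi\int_0^\pi u(\tau e^{\mathrm i\theta})\sin\theta\,d\theta .$$
Insert (17), multiply by $\tau$, and integrate over $0<\tau<R$. The area integral of $|z-a|^{-1}$ over $|z|<R$ is at most $2\pi R$ for every $a$, so the area integral of $\varphi$ is at most $4\pi rR^2$. Thus $R^3\|E(0)\|\lesssim rR^2+R^4M$. $\square$

*Proof of Theorem 3.1.* For (10), put $L=\sum_{j>r}\sigma_j$. Choose $H$ of order at most $r$ with $\delta=\|G-H\|_\infty\le2e_r$. If $L\le r\delta$, then (2) gives $\|E\|_\infty\le2L\le2\sqrt{r\delta L}$. Otherwise, take $N=1$ and $\Delta_1=G-H$. By (16), $M\le\delta(L+4r\delta)\le5\delta L$. The choice $R=\frac12\sqrt{r/(\delta L)}$ is admissible in Proposition 3.4 and gives (10).

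For (11), put $\epsilon_\ell=e_{2^\ell r}$ and $q^2=re_r^2+\sum_{j>r}e_j^2$. Since $e_j$ is nonincreasing, $r\sum_{\ell\ge0}2^\ell\epsilon_\ell^2\le2q^2$. Choose $H_\ell$ of order at most $2^\ell r$ with $\|G-H_\ell\|_\infty\le2\epsilon_\ell$, ending with $H_N=G$. Take $H=H_0$ and $\Delta_{\ell+1}=H_{\ell+1}-H_\ell$. Then
$$\|\Delta_{\ell+1}\|_\infty\le4\epsilon_\ell,\qquad\|\Gamma_{\Delta_{\ell+1}}\|_1\le12\cdot2^\ell r\,\epsilon_\ell .$$
The Cauchy–Schwarz inequality gives $\delta_1\le8q/\sqrt r$ and
$$M\le48r\sum_{k\ge\ell}2^{-(k-\ell)/2}\,(2^{\ell/2}\epsilon_\ell)(2^{k/2}\epsilon_k)\lesssim q^2 .$$
With $R=\sqrt r/(16q)$, Proposition 3.4 gives $\|E\|_\infty\lesssim\sqrt r\,q$, which implies (11). $\square$

### 3.3 Extension to singular perturbation balancing

For a balanced realization and $\operatorname{Re}\zeta\ge0$, the generalized singular perturbation approximation is
$$G_r^\zeta(s)=D+C\big(\operatorname{diag}(sI_r,\zeta I_{n-r})-A\big)^{-1}B .$$
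The case $\zeta=0$ is the usual singular perturbation approximation [17].

**Theorem 3.5.** *Under the hypotheses of Theorem 3.1, the bounds (10) and (11) hold with $G_r^\zeta$ in place of $G_r$, uniformly in $\operatorname{Re}\zeta\ge0$.*

*Proof.* First let $\zeta=\mathrm i\omega$. By the reciprocal-system identity of [17], $G_r^\zeta(\mathrm i\omega+1/s)$ is the balanced truncation of $G(\mathrm i\omega+1/s)$. This substitution preserves orders, $\mathcal H_\infty$ norms and Hankel singular values, so Theorem 3.1 applies.

Now fix $\operatorname{Re}s>0$ and $\operatorname{Re}\zeta\ge0$. If $A\xi=\operatorname{diag}(sI,\zeta I)\xi$, the Lyapunov equation gives
$$2\operatorname{Re}s\;\xi_1^*\Sigma_1\xi_1+2\operatorname{Re}\zeta\;\xi_2^*\Sigma_2\xi_2=-\|C\xi\|^2 .$$
Hence $\xi_1=0$, and then $\xi_2=0$ because $A_{22}$ is Hurwitz. So $\zeta\mapsto G(s)-G_r^\zeta(s)$ is rational with no poles in the closed right half-plane. It tends to $E(s)$ at infinity. The maximum principle in $\zeta$ completes the proof. $\square$

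Under the bilinear transformation, discrete-time balanced truncation is the case $\zeta=1$. Both bounds therefore hold in discrete time as well.

## 4 On the sharpness of the bounds

**Theorem 4.1.** *For all $n>r\ge2$,*
$$\rho(n,r)\asymp\min\big\{n-r,\sqrt{r(n-r)}\big\},$$
*where $\asymp$ denotes inequalities in both directions with absolute constants.*

The upper bound is Corollary 3.2. For the lower bound, we construct a complex example with one retained state, repeat it so that the errors add, and then make it real.

### 4.1 Separated sums and preliminary tools

**Lemma 4.2.** *Let $G,G',G''$ be stable systems of the same size, none of which has $\frac12$ as a Hankel singular value.*

1. *As $\varepsilon\downarrow0$, the function $U$ of $G(s)+G'(\varepsilon s)$ tends to $U_GU_{G'}$.*
2. *As $\Omega\to\infty$, the function $U$ of $G(s)+G'(s+\mathrm i\Omega)+G''(s+2\mathrm i\Omega)$ tends to $U_G$.*
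3. *The system $G(1/s)$ has the same Hankel singular values as $G$, and its function $U$ is $U_G^{-1}$.*

*In 1 and 2 the convergence is uniform on $|z|=2$, and the Hankel singular values of the sum tend to those of the summands taken together.*

*Proof.* For 1, realize $G'(\varepsilon s)$ by $(A'/\varepsilon,B'/\sqrt\varepsilon,C'/\sqrt\varepsilon)$ and group the coordinates by subsystem. The matrix $Y_\varepsilon$ of the sum has diagonal blocks $Y$ and $Y'$. Write its upper right block as $\sqrt\varepsilon K_\varepsilon$. By (4),
$$\varepsilon\mathbf A^*K_\varepsilon+K_\varepsilon\mathbf A'=-\mathbf C^*\mathbf C'.$$
So $K_\varepsilon$ converges, the Gramians become block diagonal, and the Hankel singular values converge. With $d_\varepsilon=\operatorname{diag}(I,\sqrt\varepsilon I)$,
$$\mathbf C_\varepsilon d_\varepsilon=[\,\mathbf C\ \ \mathbf C'\,],\qquad d_\varepsilon Y_\varepsilon\mathbf A_\varepsilon d_\varepsilon\to\begin{bmatrix}Y\mathbf A&-\mathbf C^*\mathbf C'\\0&Y'\mathbf A'\end{bmatrix}.$$
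Substituting into $U=I+\mathbf C_\varepsilon(Y_\varepsilon\mathbf A_\varepsilon)^{-1}\mathbf C_\varepsilon^*$ and inverting the triangular matrix gives the limit $U_GU_{G'}$.

For 2, the off-diagonal blocks of the Gramians are $O(1/\Omega)$. Hence $Z_\Omega\to\operatorname{diag}(Z,Z',Z'')$, while $\mathbf A_\Omega^{-1}\to\operatorname{diag}(\mathbf A^{-1},0,0)$.

For 3, the realization $(A^{-1},A^{-1}B,-CA^{-1})$ has the same Gramians. It replaces $\mathbf A$ by $\mathbf A^{-1}$ and $\mathbf C$ by $-\mathbf C\mathbf A^{-1}$, which turns $U_G$ into the expression (7). $\square$

A *separated sum* of $G^1,\dots,G^p$ is a system $\sum_\ell G^\ell(\varepsilon_\ell s)$ in which $\varepsilon_1=1$ and each later $\varepsilon_\ell$ is chosen sufficiently small in turn. By induction, its function $U$ can be made arbitrarily close to $U_{G^1}\cdots U_{G^p}$ on $|z|=2$. Its Hankel singular values can be made arbitrarily close to those of the summands.

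If the summands vanish at $0$ and $\infty$, the norm of the separated sum can also be made arbitrarily close to $\max_\ell\|G^\ell\|_\infty$. To see this, split the frequency axis at $|\omega|=\varepsilon_\ell^{-1/2}$ at each step.

The next lemma recovers the truncation error from an approximate factorization.

**Lemma 4.3.** *Let $G$ and $T$ be as in Theorem 2.3, with $\sigma_r>\frac12>\sigma_{r+1}$. Suppose that on $|z|=2$,*
$$U_G=T_0(I+X)U_0,\qquad \eta:=\max\|X\|\le\tfrac12 .$$
*Assume that $T_0^{\pm1}$ are analytic in $|z|\le2$, that $T_0(0)=I$, and that $U_0$ is analytic in $2\le|z|\le\infty$. Let $X_1$ be the coefficient of $z$ in the Laurent series of $X$ on this circle. Then $\|X_1\|\le\eta/2$ and*
$$\|T'(0)-T_0'(0)-X_1\|\le\eta^2 .$$

*Proof.* The bound on $X_1$ is Cauchy's estimate. For a unit vector $v$, put $f=T_0^{-1}Tv$ and $g=U_0U_{G_r}^{-1}v$. Then $f=(I+X)g$. The function $f$ is analytic inside the circle, with $f(0)=v$. The function $g$ is analytic outside it, including at infinity.

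Project onto nonpositive powers of $z$ in the normalized $L^2$ space of the circle. This gives $\|g-v\|_2\le\eta\|g\|_2$, and hence $\|g-v\|_2\le2\eta$. Comparing coefficients of $z$ shows that $(T'(0)-T_0'(0)-X_1)v$ is the coefficient of $z$ in $X(g-v)$. Its norm is at most $\frac12\|X(g-v)\|_2\le\eta^2$. $\square$

### 4.2 An example with many small loops

**Proposition 4.4.** *Let $H(s)=2/(s+1)$. There is an absolute integer $m_0$ such that for each $m\ge m_0$ there is a complex stable SISO system $G=H+\Delta$ of order $3m+1$ with*
$$\Delta(0)=\Delta(\infty)=0,\qquad\|\Delta\|_\infty\lesssim m^{-1/2},\qquad\sigma_1>\tfrac12>\sigma_2,\qquad|G(0)-G_1(0)|\gtrsim1 .$$

*Proof.* The system
$$\Delta_0(s)=\frac1{s+1}+\frac{2\mathrm i}{s+2}-\frac{3(1+\mathrm i)}{s+3}$$
vanishes at $0$ and $\infty$. Realize it with $A=-\operatorname{diag}(1,2,3)$, $B=(1,1,1)^\top$ and $C=(c_k)=(1,\,2\mathrm i,\,-3-3\mathrm i)$. Then
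$$CA^{-1}PC^*=-\sum_{k,l=1}^3\frac{c_k\bar c_l}{k(k+l)}=\frac{\mathrm i}{30},$$
and $B^*A^{-*}QB$ is the complex conjugate of this number. By (5),
$$U_{\Delta_0}(z)=I+\tfrac{\mathrm i}{30}z^2J+O(z^3).$$
Fix a small $t>0$ and put $h=\sqrt{30t/m}$. As $m\to\infty$, the powers $U_{\Delta_0}(hz)^m$ tend to $\exp(\mathrm itz^2J)$ uniformly on $|z|=2$.

Let $G$ be a separated sum of $H$ followed by $m$ copies of $h\Delta_0$. The only nonzero Hankel singular value of $H$ is $1$. For $m\ge m_0(t)$ and sufficient separation, $G$ has order $3m+1$ and the first three displayed properties, and
$$\|U_G-U_H\exp(\mathrm itz^2J)\|\le t^2\quad\text{on }|z|=2 .$$

Direct substitution gives
$$U_H(z)=\frac{(1-z^2)I-2z\widehat1}{1+z^2},\qquad U_HJU_H^{-1}=U_H^2J=\big(I+4z^{-1}\widehat1+O(z^{-2})\big)J\quad(z\to\infty).$$
Apply Lemma 4.3 with $T_0=I$ and $U_0=U_H$. Then $X=\mathrm itz^2U_H^2J+O(t^2)$, so $\eta=O(t)$ and $X_1=4\mathrm it\,\widehat1J+O(t^2)$, with absolute implied constants. By (8), $|G(0)-G_1(0)|=4t+O(t^2)$. It remains to fix $t$ sufficiently small. $\square$

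### 4.3 Proof of Theorem 4.1

**Making the errors add.** Take $G=H+\Delta$ from Proposition 4.4, with factor $T=U_GU_{G_1}^{-1}$. Let $G^{[k]}$ be a separated sum of the $2k$ systems
$$G(s),\ G_1(1/s),\ G(s),\ G_1(1/s),\ \dots,\ G(s),\ G_1(1/s).$$
By Lemma 4.2, it has $2k$ Hankel singular values above $\frac12$ and $3mk$ in $(0,\frac12)$. Its function $U$ is arbitrarily close to $(U_GU_{G_1}^{-1})^k=T^k$.

Apply Lemma 4.3 with $T_0=T^k$ and $U_0=I$. Since $T_0'(0)=kT'(0)$, truncating $G^{[k]}$ to order $2k$ produces an error $\gtrsim k$ at $s=0$. On the other hand, $G^{[k]}$ is a system of order at most $2k$ plus a separated sum of $k$ copies of $\Delta$. That separated sum still has norm $\lesssim m^{-1/2}$.

**Making the system real.** Let $G^c$ be either $G$, with $r_0=1$, or $G^{[k]}$, with $r_0=2k$. Let its order be $r_0+\nu_0$, and suppose that $r\ge2r_0$ and $\nu:=n-r\ge2\nu_0$.

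Choose a real stable system $K'$ of order $r-2r_0$ whose nonzero Hankel singular values exceed $1$. Choose a real stable $K''$ of order $\nu-2\nu_0$, with different poles and arbitrarily small norm. Writing $\overline{G^c}(s)=\overline{G^c(\bar s)}$, define the real system
$$G^{\mathbb R}(s)=G^c(s-\mathrm i\Omega)+K'(s)+K''(s)+\overline{G^c}(s+\mathrm i\Omega).$$

Apply part 2 of Lemma 4.2 to $G^{\mathbb R}(s+\mathrm i\Omega)$. For large $\Omega$, this system has order $n$ and satisfies $\sigma_r>\frac12>\sigma_{r+1}$. Its function $U$ tends to $U_{G^c}$. Now apply Lemma 4.3, taking for $T_0U_0$ the factorization of $U_{G^c}$ from Theorem 2.3. It shows that the order-$r$ truncation error of $G^{\mathbb R}$ at $\mathrm i\Omega$ tends to the order-$r_0$ truncation error of $G^c$ at $0$.

Deleting $K''$ and all copies of $\Delta$ and $\overline\Delta$ leaves a real system of order at most $r$. Hence $e_r\lesssim m^{-1/2}$ for $G^{\mathbb R}$. For $m\ge m_0$, we conclude that
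$$\rho(n,r)\gtrsim\sqrt m\quad\text{if } r\ge2,\ \nu\ge6m;\qquad\quad\rho(n,r)\gtrsim k\sqrt m\quad\text{if } r\ge4k,\ \nu\ge6mk .$$

**Choosing the parameters.** If $\nu<6m_0$, the bound $\rho\ge1$ suffices. Assume $\nu\ge6m_0$. For $r\in\{2,3\}$, take $m=\lfloor\nu/6\rfloor$ in the first estimate. For $r\ge4$, take
$$k=\big\lfloor\min\{r/4,\ \nu/(6m_0)\}\big\rfloor\ge1,\qquad m=\lfloor\nu/(6k)\rfloor\ge m_0 .$$
Then $k\sqrt m\gtrsim\sqrt{k\nu}\gtrsim\min\{\nu,\sqrt{r\nu}\}$. $\square$

**Remark 4.5.** The exponents in Theorem 3.1 are optimal for each $r\ge2$, even if the constants may depend on $r$. The examples above have truncation error $\gtrsim1$, order $n=r+6m$, and $e_r\lesssim m^{-1/2}$. So (10) cannot be replaced by a multiple of $e_r^\theta(\sum_{j>r}\sigma_j)^{1-\theta}$ with $\frac12<\theta\le1$. Likewise, the $\ell^2$ norm in (11) cannot be replaced by an $\ell^p$ norm with $p>2$.

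## 5 First-order truncation and the sign parameters

Making the example of Section 4.2 real required two retained states. With only one retained state, a real SISO system shows no effect of second order in the tail, and the answer changes.

**Theorem 5.1.** *Every real, stable, minimal SISO system of order $n\ge2$ with $\sigma_1>\sigma_2$ satisfies*
$$\|G-G_1\|_\infty\lesssim e_1+\Big(\sum_{j>1}\sigma_j^3\Big)^{1/3}.\tag{18}$$
*Moreover, $\rho(n,1)\asymp n^{1/3}$.*

### 5.1 A formula for the retained pole

Use the realization of Remark 2.4. The operator $\Gamma=\Gamma_G$ is self-adjoint, with nonzero eigenvalues $\lambda_j=s_j\sigma_j$. The truncation is
$$G_1(s)=d+\frac{2\lambda_1a}{s+a},\qquad a=\frac{c_1^2}{2\sigma_1}.$$
Let $v$ be a real unit eigenvector of $\Gamma$ for $\lambda_1$, and let $k(t)=\sqrt2e^{-t}$. Let $\mathcal S$ be the causal convolution operator with transfer function $(1-s)/(1+s)$. It is an isometry of $L^2(0,\infty)$ onto $k^\perp$.

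The operator
$$\Gamma\mathcal S=\mathcal O(I+A)(I-A)^{-1}\mathcal R$$
is again a real Hankel operator, hence self-adjoint. Let $\mu_1,\dots,\mu_n$ be its nonzero eigenvalues in order of decreasing modulus, padded with zeros. From $(\Gamma\mathcal S)^2=\Gamma(I-kk^*)\Gamma$ we get
$$|\mu_j|\le\sigma_j,\qquad\sum_j\mu_j^2=\sum_j\sigma_j^2-\|\Gamma k\|^2 .\tag{19}$$

**Lemma 5.2.** *With this notation, $\sum_j\mu_j=\sum_j\lambda_j-(G(1)-d)$, and*
$$\sqrt a\;|\langle v,k\rangle|=\frac{\prod_{j\ge1}|1-\mu_j/\lambda_1|}{\prod_{j>1}|1-\lambda_j/\lambda_1|}.\tag{20}$$

*Proof.* Put $\xi=(I-A)^{-1}b$. By (9),
$$\Lambda-\xi c=(I-A)^{-1}\Lambda(I+A).$$
Since $\mathcal R\mathcal O=\Lambda$, this matrix has eigenvalues $\mu_j$. Taking traces proves the first claim. Evaluating the characteristic polynomial of the rank-one update $\Lambda-\xi c$ at $\lambda_1$ gives
$$\prod_{j\ge1}(\lambda_1-\mu_j)=c_1\xi_1\prod_{j>1}(\lambda_1-\lambda_j).$$
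Now $\xi=\mathcal Rk/\sqrt2$, and $\mathcal R^*=\mathcal OS$ maps the first coordinate vector to $\pm\sqrt{\sigma_1}\,v$. Hence $(c_1\xi_1)^2=\sigma_1^2a\langle v,k\rangle^2$, which proves (20). $\square$

### 5.2 Proof of Theorem 5.1

**Upper bound.** Choose a real $H$ of order at most one with $\delta=\|G-H\|_\infty\le2e_1$. After rescaling frequency, $H(s)=d'+2\beta/(s+1)$. Thus $\Gamma_H=\beta kk^*$ and $|d-d'|\le\delta$. Put $\gamma=\delta+(\sum_{j>1}\sigma_j^3)^{1/3}$.

If $\sigma_1\le2\gamma$, then $|\beta|\le\sigma_1+\delta$ gives
$$\|G-G_1\|_\infty\le2\delta+2|\beta|+2\sigma_1\lesssim\gamma.$$
So assume $\sigma_1>2\gamma$. Since $\|\Gamma-\beta kk^*\|\le\delta$ and $\Gamma_H\mathcal S=0$, we have
$$|\lambda_1-\beta|\le\delta,\qquad1-\langle v,k\rangle^2\le\delta^2/\sigma_1^2,\qquad|\mu_1|\le\delta .$$
The middle estimate follows by projecting $\lambda_1v=\Gamma v$ onto $k^\perp$. Lemma 5.2 and (19) now give
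$$\Big|\sum_j\mu_j-\sum_{j>1}\lambda_j\Big|=|\lambda_1-G(1)+d|\le3\delta,$$
$$0\le\sum_j\mu_j^2-\sum_{j>1}\lambda_j^2=\sigma_1^2-\|\Gamma k\|^2\le\delta^2,\qquad\sum_j|\mu_j|^3\le\gamma^3 .$$

Take logarithms in (20), and use $\log(1-x)=-x-x^2/2+O(|x|^3)$ for $|x|\le\frac12$. The estimates above yield $|\log a|\lesssim\gamma/\sigma_1$. Also,
$$\Big\|\frac a{s+a}-\frac1{s+1}\Big\|_\infty=\frac{|a-1|}{a+1}\le|\log a| .\tag{21}$$
Therefore
$$\|G-G_1\|_\infty\le2\delta+2|\lambda_1-\beta|+2\sigma_1|\log a|\lesssim\gamma .$$
This proves (18). Since $\sigma_j\le e_1$ for $j>1$, it also gives $\rho(n,1)\lesssim n^{1/3}$.

**Lower bound.** Since $\rho\ge1$, we may assume that $n$ is large. Put $m=\lfloor(n-1)/3\rfloor$ and $h=m^{-1/3}$. Let $w_1,\dots,w_{n-1}$ consist of $m$ repetitions of $(2h,-h,-h)$, followed by at most two entries $h$. Consider the separated sum
$$G(s)=\frac2{s+1}+\sum_{j=1}^{n-1}\frac{2w_ja_j}{s+a_j},\qquad1\ll a_1\ll\dots\ll a_{n-1}.\tag{22}$$

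At any given frequency, at most one term of the sum over $j$ is in transition. The terms before it are close to $0$, and the terms after it are close to $2w_j$. All partial sums of the $w_j$ are $O(h)$, so $e_1\le\|G-2/(s+1)\|_\infty\lesssim h$.

With $k_j(t)=\sqrt{2a_j}\,e^{-a_jt}$, we have
$$\Gamma=kk^*+\sum_jw_jk_jk_j^*,\qquad\Gamma\mathcal S=\sum_jw_j\frac{1-a_j}{1+a_j}\,k_jk_j^* .$$
As the separation grows, the Gram matrix of $k,k_1,\dots,k_{n-1}$ tends to $I$. So the eigenvalues $\lambda_j$ tend to $1,w_1,\dots,w_{n-1}$, the $\mu_j$ tend to $0,-w_1,\dots,-w_{n-1}$ (in some order), and $|\langle v,k\rangle|\to1$. By (20),
$$\sqrt a\to\prod_j\frac{1+w_j}{1-w_j}\ge\exp\big(2m(\operatorname{artanh}2h-2\operatorname{artanh}h)\big)\ge\exp(4mh^3)=e^4 .$$
By (21), $\|G_1-2/(s+1)\|_\infty>1.99$ for sufficient separation. Hence $\|G-G_1\|_\infty\ge1.99-O(h)$, and $\rho(n,1)\gtrsim1/h\gtrsim n^{1/3}$. $\square$

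**Example 5.3.** Take $h=10^{-2}$, $m=10^6$ and $n=3m+1$ in (22). In the limit of large separation, $G$ is within $4h=0.04$ of $2/(s+1)$, yet its first-order balanced truncation has error above $1.95$. The upper bound in (2) is $8\times10^4$. The signed sum in (1) vanishes, so the error at zero frequency disappears. The signed cubes add up to $6mh^3=6$, and they move the retained pole from $-1$ to about $-e^8$.

## 6 Conclusion

We have bounded the balanced truncation error by a constant times $\sqrt r$ times the geometric mean of the optimal $\mathcal H_\infty$ error and the sum of the truncated Hankel singular values. The bound holds for every stable system with $r\ge1$ and $\sigma_r>\sigma_{r+1}$, and extends to singular perturbation balancing and to discrete time.

Together with the matching examples and the cubic bound (18), this determines the worst-case loss for real SISO systems up to absolute constants:
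$$\rho(n,r)\asymp\begin{cases}n^{1/3},&r=1,\\[2pt] \min\{n-r,\sqrt{r(n-r)}\},&2\le r<n.\end{cases}$$
The best constants in (10) and (11) remain open.
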